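\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kmax}{$k$-\textsc{max}}

\title{Near-Optimal Regret for Maximum Value Bandits with Arbitrary\\ Distributions under Value-Index and Full-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bandit problem in which an agent chooses $k$ out of $n$ independent arms and earns the largest outcome. The outcomes have arbitrary distributions on $[0,1]$. When the agent sees the largest outcome and the arm that produced it, we give an oracle-efficient algorithm with regret $O(n(1/\Delta+\log k)\log T)$ for reward gap $\Delta$, and $O(\sqrt{nT\log T}+n\log k\log T)$ in the worst case. The previous bounds for this feedback were $O((nk/\Delta)\log T)$ for binary outcomes, grew with the support sizes for discrete outcomes, and were of order $T^{3/4}$ for regular continuous outcomes. When the agent sees only the largest outcome, we obtain regret $\tilde O(nk/\Delta)$ and $\tilde O(\sqrt{nkT})$ against the exact optimum. Both worst-case bounds are optimal up to logarithmic factors, so the index of the winner is worth a factor $\tilde\Theta(\sqrt k)$ in minimax regret.
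\end{abstract}

\section{Introduction}

In the \kmax\ bandit problem an agent repeatedly picks $k$ of $n$ arms. The chosen arms produce independent outcomes, and the largest outcome is the reward. Under \emph{max value-index feedback}, introduced by \citet{WCV}, the agent is told this value and which arm attained it. Under \emph{full-bandit feedback} it is told the value alone. For example, a seller who invites $k$ bidders to an auction may learn the winning bid and the winner's name, or only the revenue.

Two features make the problem hard. First, the expected reward depends on the whole distribution of each arm, so in general there is no finite list of parameters to learn. Second, an arm is seen only when it beats its competitors, and the agent chooses these competitors from past data. Earlier algorithms for value-index feedback estimate one parameter for each support point or discretization bin, and their regret grows with the number of these parameters.

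We estimate instead the function $-\log\Pr[X_i\le x]$ for each arm outcome $X_i$, at all thresholds $x$ at once. This needs no discretization and no regularity assumption. It determines the minimax regret under both kinds of feedback up to logarithmic factors.

\subsection{Related work}

The closest work is that of \citet{WCV}. For binary outcomes their main theorem gives regret of order $\sum_i(k/\Delta^i_{\min})\log T$, where $\Delta^i_{\min}$ is the smallest positive gap of an action containing arm $i$. They handle finite supports by splitting each arm into one binary arm per support point. \citet{CWHC} treat continuous outcomes whose distribution functions are bi-Lipschitz with constant $L$, and obtain regret $\tilde O(L^2n^{1/4}k^{5/4}T^{3/4})$. These are the best bounds we know of for value-index feedback.

Under semi-bandit feedback all chosen outcomes are seen. \citet{Chen16} obtain $O((nk/\Delta)\log T)$ by passing stochastically dominating distributions to an offline oracle, a scheme that we also follow. Recent general results of \citet{HG} and \citet{HKS} give $\tilde O(\sqrt{nT})$. These methods rely on uncensored samples of each arm.

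For Bernoulli outcomes, value-index feedback is a form of cascading feedback. There \citet{Vial} proved that the minimax regret is $\tilde\Theta(\sqrt{nT})$, and \citet{Liu22} reduced the factor $k$ in gap-dependent bounds to a polylogarithmic one. We take from these papers the idea that variance-sensitive confidence bounds can remove the factor $k$.

Under full-bandit feedback, treating each set as an arm gives regret of order $\sqrt{\binom nkT}$. Better guarantees need special distributions \citep{SJR,Agarwal21,CWHC} or compete only with a $(1-1/e)$ fraction of the optimum \citep{Pasteris}. \citet{WCV} ask whether their regret bound is attainable with this feedback, and \citet{CWHC} list the case of general distributions as open. \citet{Guan} studies maximum-only feedback in the probing model, where the benchmark is a single arm. Table~\ref{tab} collects the bounds most relevant to ours.

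Our first estimator is the Nelson--Aalen estimator \citep{Nelson,Aalen} with the value axis reversed. \citet{BMM} used the related Kaplan--Meier estimator to learn from auction outcomes. The usual finite-sample bounds for such estimators assume i.i.d.\ censoring and do not cover adaptively collected data; see the discussion by \citet{ZWL}.

\begin{table}[t]
\centering\small
\caption{Regret bounds for the \kmax\ problem. The fifth row omits an additive term $O(n\log k\log T)$.}\label{tab}
\begin{tabular}{l|llll}
\hline
 & Feedback & Outcomes & With gap $\Delta$ & Worst case\\
\hline
\citet{Chen16} & semi-bandit & arbitrary & $O(\frac{nk}{\Delta}\log T)$ & $\tilde O(\sqrt{nkT})$\\
\citet{HG} & semi-bandit & arbitrary & -- & $O(\sqrt{nT}\log^{3/2}T)$\\
\citet{WCV} & value-index & binary & $O(\frac{nk}{\Delta}\log T)$ & $\tilde O(\sqrt{nkT})$\\
\citet{CWHC} & value-index & bi-Lipschitz & -- & $\tilde O(L^2n^{1/4}k^{5/4}T^{3/4})$\\
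Theorem~\ref{thm:vi} & value-index & arbitrary & $O(\frac{n}{\Delta}\log T)$ & $O(\sqrt{nT\log T})$\\
Theorem~\ref{thm:fb} & full-bandit & arbitrary & $\tilde O(\frac{nk}{\Delta})$ & $\tilde O(\sqrt{nkT})$\\
\hline
\end{tabular}
\end{table}

\subsection{Summary of contributions}

\begin{itemize}
\item For value-index feedback, we remove the factor $k$ from the main theorem of \citet{WCV} and extend it to arbitrary distributions with no dependence on the supports. For continuous outcomes this replaces $T^{3/4}$ by $\sqrt T$. The main tool is a Bernstein-type confidence band for the Nelson--Aalen estimator that is valid under adaptive censoring.
\item For full-bandit feedback, we prove regret bounds $\tilde O(nk/\Delta)$ and $\tilde O(\sqrt{nkT})$ for arbitrary distributions. This answers the question of \citet{WCV} affirmatively up to logarithmic factors. The algorithm enumerates the actions, so it runs in polynomial time only for fixed $k$.
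\item We prove a lower bound $\Omega(\sqrt{nkT})$ for full-bandit feedback. The same argument gives $\Omega(\sqrt{nT})$ for semi-bandit feedback. In the minimax sense, the index of the winner is therefore nearly as useful as all $k$ outcomes.
\end{itemize}

\paragraph{Organization of the paper.} Section~\ref{sec:form} sets up the model. Sections~\ref{sec:vi} and~\ref{sec:fb} treat value-index and full-bandit feedback, Section~\ref{sec:lb} gives the lower bounds, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendix.

\section{Problem formulation}\label{sec:form}

Arm $i\in[n]$ has outcome $X_{i,t}\in[0,1]$ in round $t$, with unknown distribution function $F_i$. Outcomes are independent across arms and rounds. The set of actions $\F$ is a nonempty family of nonempty subsets of $[n]$, each of size at most $k$. The \kmax\ problem is the case where $\F$ consists of all sets of size $k$. We assume $T\ge n\ge2$, and $c$ denotes an absolute constant that may change from line to line.

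In round $t$ the agent plays $S_t\in\F$ and earns $M_t=\max_{i\in S_t}X_{i,t}$. As in \citet{WCV}, ties go to the smaller index. Write $(v,i)\prec(v',i')$ if $v<v'$, or if $v=v'$ and $i>i'$. Value-index feedback is the $\prec$-largest pair $(M_t,I_t)$ among the pairs $(X_{i,t},i)$, $i\in S_t$. Full-bandit feedback is $M_t$.

Let $\bm F=(F_1,\dots,F_n)$, $r_S(\bm F)=\E\max_{i\in S}X_{i,1}$ and $\OPT(\bm F)=\max_{S\in\F}r_S(\bm F)$. We omit $\bm F$ when it is the true vector. An $(\alpha,\beta)$-approximation oracle receives finitely supported distributions $\bm F'$ and, using fresh randomness, returns with probability at least $\beta$ an action $S$ with $r_S(\bm F')\ge\alpha\OPT(\bm F')$. For the \kmax\ problem, $\alpha=1-\varepsilon$ and $\beta=1$ are attainable in polynomial time for every fixed $\varepsilon>0$ \citep{Chen16}. The regret is
\[
R(T)=T\alpha\beta\,\OPT-\E\sum_{t=1}^Tr_{S_t}.
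\]
In Sections~\ref{sec:fb} and~\ref{sec:lb} we take $\alpha=\beta=1$.

The gap of $S$ is $\Delta_S=(\alpha\OPT-r_S)_+$, and $S$ is \emph{bad} if $\Delta_S>0$. Let $\mathcal B$ be the set of arms that belong to some bad action. For $i\in\mathcal B$, let $\Delta^i_{\min}$ be the smallest gap of a bad action containing $i$, and let $\Delta_{\min}=\min_{i\in\mathcal B}\Delta^i_{\min}$.\footnote{\citet{WCV} also leave out actions in which arm $i$ can never win. For binary arms the two definitions agree when every arm takes both of its values with positive probability.}

\section{Algorithm and regret bounds for value-index feedback}\label{sec:vi}

We first express the reward through functions that add up over the arms of an action. We then estimate these functions and state the algorithm and its regret.

\subsection{Properties of reward functions}

For $x\in[0,1]$ let
\[
\Lambda_i(x)=-\log F_i(x)\in[0,\infty],\qquad \Lambda_S(x)=\sum_{i\in S}\Lambda_i(x),\qquad G_S(x)=e^{-\Lambda_S(x)}.
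\]
Then $G_S$ is the distribution function of the reward of $S$, and
\begin{equation}\label{eq:reward}
r_S=1-\int_0^1G_S(x)\,dx.
\end{equation}

\paragraph{Monotonicity.} Let $\bar F_i=e^{-\bar\Lambda_i}$ be distribution functions on $[0,1]$ with $\bar\Lambda_i\ge\Lambda_i$ for all $i$. By \eqref{eq:reward}, $r_S(\bar{\bm F})\ge r_S(\bm F)$ for every $S$.

\paragraph{Smoothness.} The increase in reward is bounded as follows. Integrands are taken to be zero where $G_S(x)=0$.

\begin{lemma}\label{lem:smooth}
If $\bar\Lambda_i\ge\Lambda_i$ for all $i$, then for every $S\in\F$,
\[
r_S(\bar{\bm F})-r_S(\bm F)\le\sum_{i\in S}\int_0^1G_S\min\{1,\bar\Lambda_i-\Lambda_i\}\,dx
\qquad\text{and}\qquad
\sum_{i\in S}\int_0^1G_S\Lambda_i\,dx\le\frac1e.
\]
\end{lemma}

The weight $G_S(x)$ is the probability that a play of $S$ shows all its arms to be at most $x$. Thus an error at threshold $x$ matters only in proportion to the rate at which data about $x$ arrive. The second inequality does not involve $|S|$, and it is what removes the factor $k$.

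\subsection{Estimation under adaptive censoring}

Fix an arm $i$ and a round $t$. Sort the observations $(M_s,I_s)$ from the rounds $s<t$ with $i\in S_s$ as $(y_1,j_1)\preceq(y_2,j_2)\preceq\cdots$. For $x\in[0,1)$ define
\begin{equation}\label{eq:NA}
N_{i,t}(x)=\#\{l:y_l\le x\},\qquad \hat\Lambda_{i,t}(x)=\sum_{l:\ y_l>x,\ j_l=i}\frac1l.
\end{equation}
Each win of arm $i$ above $x$ contributes the reciprocal of its rank. Let $L_t=9\log(nt)+4$.

\begin{lemma}\label{lem:conc}
For any policy and any $t\ge1$, the following holds with probability at least $1-3/t$. For all $i\in[n]$ and $x\in[0,1)$ with $N_{i,t}(x)\ge1$, the value $\Lambda_i(x)$ is finite and
\[
|\hat\Lambda_{i,t}(x)-\Lambda_i(x)|\le4\sqrt{\frac{\Lambda_i(x)L_t}{N_{i,t}(x)}}+\frac{L_t}{N_{i,t}(x)}.
\]
\end{lemma}

The difficulty is that the rank of an observation depends on later rounds, whose actions depend on that observation. We write the reciprocal rank as a mixture of indicators of intervals. For a fixed interval the centered number of wins is a martingale in $t$, and a union bound covers all intervals. \citet{HKS} use a similar integration over level sets for uncensored samples.

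\subsection{Algorithm for arbitrary distributions}

Algorithm~\ref{alg:vi} uses the upper confidence bound
\begin{equation}\label{eq:ucb}
\bar\Lambda_{i,t}(x)=\Bigl(\sqrt{\hat\Lambda_{i,t}(x)}+5\sqrt{L_t/N_{i,t}(x)}\Bigr)^2,\qquad x\in[0,1),
\end{equation}
with $\bar\Lambda_{i,t}(x)=\infty$ if $N_{i,t}(x)=0$, and $\bar\Lambda_{i,t}(1)=0$. This is a nonincreasing, right-continuous step function. Hence $\bar F_{i,t}=e^{-\bar\Lambda_{i,t}}$ defines a distribution on $[0,1]$ with at most $t$ support points.

\begin{algorithm}[ht]
\caption{Optimistic algorithm for value-index feedback}\label{alg:vi}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State For each $i\in[n]$, compute $\bar F_{i,t}=e^{-\bar\Lambda_{i,t}}$ from \eqref{eq:NA} and \eqref{eq:ucb}
\State Play $S_t\gets\mathrm{Oracle}(\bar F_{1,t},\dots,\bar F_{n,t})$
\State Insert $(M_t,I_t)$ into the sorted list of every arm in $S_t$
\EndFor
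\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vi}
Under value-index feedback, for arbitrary outcome distributions on $[0,1]$, Algorithm~\ref{alg:vi} satisfies
\[
R(T)\le c\sum_{i\in\mathcal B}\Bigl(\frac1{\Delta^i_{\min}}+\log k\Bigr)\log T
\qquad\text{and}\qquad
R(T)\le c\bigl(\sqrt{nT\log T}+n\log k\log T\bigr).
\]
\end{theorem}

The first bound replaces the term $k/\Delta^i_{\min}$ of \citet{WCV} by $1/\Delta^i_{\min}+\log k$, so it is an improvement already for binary outcomes. For $T\ge n\log^2k\log T$ the second bound is $O(\sqrt{nT\log T})$. This is smaller by a factor $\log T$ than the bound of \citet{HG}, which assumes semi-bandit feedback.

\paragraph{Proof sketch.} By Lemma~\ref{lem:conc}, $\bar\Lambda_{i,t}(x)-\Lambda_i(x)$ is of order at most $\sqrt{\Lambda_i(x)L_T/N}+L_T/N$, where $N=N_{i,t}(x)$. As in the reverse amortization of \citet{WC17}, we let the arms of $S_t$ share half of the gap free of charge. An equal split would cost a factor $k$. We give arm $i$ at threshold $x$ an allowance proportional to $\Lambda_i(x)+1/(2k)$, which Lemma~\ref{lem:smooth} permits. The excess over the allowance is summable in $N$, and its sum has a bound in which $\Lambda_i(x)$ cancels. See Appendix~\ref{app:vi}.

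\section{Algorithm and regret bounds for full-bandit feedback}\label{sec:fb}

Without the index, an observation cannot be attributed to an arm. However, $\Lambda_S(x)$ is linear in the indicator vector $\one_S\in\{0,1\}^n$ at each threshold $x$. (\citet{CWHC} use this linearity for exponential outcomes.) We build on it a procedure that bounds the rewards of all actions from above, and does so accurately for most of them.

\subsection{A screening procedure}

The procedure $\mathrm{Screen}(\pi,a,\phi,\delta)$ takes a distribution $\pi$ on $\F$ and numbers $a,\phi,\delta\in(0,1]$. Set
\[
\eta=a/40,\qquad K=\lceil8n/(\eta\phi)\rceil,\qquad\kappa=6\log(K/\eta),\qquad m=\lceil2\kappa/\eta\rceil.
\]
Let $H_l=1+\frac12+\dots+\frac1l$ and $H_0=0$. One \emph{trial} consists of three steps.
\begin{enumerate}
\item Draw $B_1,\dots,B_K$ independently from $\pi$ and play each of them $2m$ times. Let $w_j(x)$ and $w'_j(x)$ count the rewards that are at most $x$ among the first $m$ and the last $m$ plays of $B_j$, respectively. Put $\xi_j(x)=H_m-H_{w'_j(x)}$. Call $j$ \emph{usable} at $x$ if $w_j(x)\ge\kappa$.
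\item For $S\in\F$ and $x\in[0,1)$, let
\[
\sigma_S^2(x)=\min\Bigl\{\sum_{j\text{ usable}}\frac{u_j^2}{w_j(x)}:\ \sum_{j\text{ usable}}u_j\one_{B_j}=\one_S\Bigr\},\qquad
\tilde\Lambda_S(x)=\sum_{j\text{ usable}}u_j\xi_j(x),
\]
where the real coefficients $u_j$ in the second formula attain the minimum. Put
\[
\tilde G_S(x)=\min\bigl\{1,\exp\bigl(-\tilde\Lambda_S(x)-\sigma^2_S(x)/\eta\bigr)\bigr\}.
\]
If the constraint is infeasible, put $\sigma^2_S(x)=\infty$ and $\tilde G_S(x)=0$.
\item Put $\tilde r_S=1-\int_0^1\tilde G_S(x)\,dx$. The integrand is a step function.
\end{enumerate}
The procedure runs $J$ independent trials, where $J$ is the least odd integer with $J\ge8\log(2/(\phi\delta))$. It returns $U(S)$, defined as $12\eta$ plus the median of the $J$ values of $\tilde r_S$.

The statistic $\xi_j(x)$ estimates $\Lambda_{B_j}(x)$ with exponentially small bias, so biases do not accumulate in the linear combination. Replacing logarithms by harmonic numbers is a familiar device in entropy estimation \citep{Grassberger}.

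\begin{lemma}\label{lem:screen}
$\mathrm{Screen}(\pi,a,\phi,\delta)$ lasts a deterministic number of rounds, which lies between $\frac1{a^2\phi}$ and $\frac{cn}{a^2\phi}\log\frac{2n}{a\phi}\log\frac2{\phi\delta}$. The action in each round has law $\pi$. Moreover:
\begin{enumerate}
\item[(i)] for each fixed $S\in\F$, we have $U(S)\ge r_S$ with probability at least $1-\delta$;
\item[(ii)] with probability at least $1-\delta$, we have $\pi\{S:U(S)>r_S+a\}\le\phi$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm for arbitrary distributions}

An \emph{epoch of level $j$} on a family $\C\subseteq\F$ lets $\pi$ be uniform on $\C$, computes $U_l=\mathrm{Screen}(\pi,2^{-l},4^{l-j},T^{-2})$ for $l=0,\dots,j$, and returns $U=2^{-j}+\min_lU_l$. Algorithm~\ref{alg:fb} searches for the value $\OPT$ by bisection. Each phase tests a target $v$ by trying to rule out every action.

\begin{algorithm}[ht]
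\caption{Elimination algorithm for full-bandit feedback (stopped after $T$ rounds)}\label{alg:fb}
\begin{algorithmic}[1]
\State $v_-\gets0$, $v_+\gets1$
\For{phase $=1,2,\dots$}
\State $v\gets(v_-+v_+)/2$, $W\gets v_+-v_-$, $\C\gets\F$, $j\gets0$
\Loop
\State Run an epoch of level $j$ on $\C$ to get $U$, and let $\C'\gets\{S\in\C:U(S)\ge v\}$
\If{$\C'=\emptyset$} $v_+\gets v$ and end the phase
\ElsIf{$|\C'|\le|\C|/2$} $\C\gets\C'$, $j\gets0$
\ElsIf{$2^{-j}\le W/24$} $v_-\gets v-W/4$ and end the phase
\Else\ $\C\gets\C'$, $j\gets j+1$
\EndIf
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fb}
Under full-bandit feedback, for arbitrary outcome distributions on $[0,1]$, Algorithm~\ref{alg:fb} satisfies
\[
R(T)\le\frac{c\,n\log(2|\F|)\log^5T}{\Delta_{\min}}
\qquad\text{and}\qquad
R(T)\le c\sqrt{nT\log(2|\F|)}\,\log^{5/2}T.
\]
For the \kmax\ problem $\log|\F|\le k\log(en/k)$, so the bounds are $\tilde O(nk/\Delta_{\min})$ and $\tilde O(\sqrt{nkT})$.
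\end{theorem}

\paragraph{Proof sketch.} An epoch of level $j$ lasts $\tilde O(n4^j)$ rounds. For $j\ge1$ it is reached only when most actions survived level $j-1$. In that case only an $O(4^{-j}/y^2)$ fraction of the survivors have gap at least $y$. Actions with gap at least $\theta$ therefore cost $\tilde O(n/\theta)$ per epoch, whatever the level. The family can be halved only $\log_2|\F|$ times in a phase, which bounds the number of epochs. See Appendix~\ref{app:fb}.

\section{Lower bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Consider the \kmax\ problem with $n\ge5k$. Let $\gamma=1$ for semi-bandit or value-index feedback, and $\gamma=k$ for full-bandit feedback. If $T\ge\gamma n$, then every policy has $R(T)\ge\sqrt{\gamma nT}/600$ on some instance with Bernoulli outcomes.
\end{theorem}

The case $\gamma=1$ is a variant of the cascading lower bound of \citet{Vial}, and like them we use success probabilities of order $1/k$. Together with Theorems~\ref{thm:vi} and~\ref{thm:fb}, the theorem shows that for $n\ge5k$ and $T\ge nk$ the minimax regret is $\tilde\Theta(\sqrt{nT})$ with the index and $\tilde\Theta(\sqrt{nkT})$ without it.

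\section{Conclusion}\label{sec:conc}

We determined the minimax regret of \kmax\ bandits with arbitrary distributions, up to logarithmic factors, under value-index and full-bandit feedback. Several questions remain. We have not shown that the gap-dependent bounds have the best dependence on $k$. Theorem~\ref{thm:vi} uses a known tie-breaking order, and for other rules with ties of positive probability we have only Theorem~\ref{thm:fb}. Finally, we do not know whether the full-bandit bounds can be attained with an offline oracle in place of enumeration, or with a single factor $\log T$.

\begin{thebibliography}{99}\small
\bibitem[Aalen(1978)]{Aalen} O.~Aalen. Nonparametric inference for a family of counting processes. \emph{Annals of Statistics}, 6, 1978.
\bibitem[Agarwal et~al.(2021)]{Agarwal21} M.~Agarwal, V.~Aggarwal, C.~Quinn and A.~Umrawal. Stochastic top-$K$ subset bandits with linear space and non-linear feedback. \emph{ALT}, 2021.
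\bibitem[Blum et~al.(2015)]{BMM} A.~Blum, Y.~Mansour and J.~Morgenstern. Learning valuation distributions from partial observation. \emph{AAAI}, 2015.
\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chen et~al.(2016)]{Chen16} W.~Chen, W.~Hu, F.~Li, J.~Li, Y.~Liu and P.~Lu. Combinatorial multi-armed bandit with general reward functions. \emph{NeurIPS}, 2016.
\bibitem[Chen et~al.(2026)]{CWHC} Y.~Chen, S.~Wang, L.~Huang and W.~Chen. On the sublinear regret of continuous K-Max bandits. \emph{UAI}, 2026. arXiv:2502.13467.
\bibitem[Cohen et~al.(2015)]{Cohen} M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Grassberger(2003)]{Grassberger} P.~Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.
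\bibitem[Guan(2026)]{Guan} Y.~Guan. Bandits with probing: optimal coverage and the role of feedback. arXiv:2609.15248, 2026.
\bibitem[Harada et~al.(2026)]{HKS} T.~Harada, Y.~Kawase and H.~Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
\bibitem[Hu and Ghuge(2026)]{HG} T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Liu et~al.(2022)]{Liu22} X.~Liu, J.~Zuo, S.~Wang, C.~Joe-Wong, J.~Lui and W.~Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. \emph{NeurIPS}, 2022.
\bibitem[Nelson(1972)]{Nelson} W.~Nelson. Theory and applications of hazard plotting for censored failure data. \emph{Technometrics}, 14, 1972.
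\bibitem[Pasteris et~al.(2024)]{Pasteris} S.~Pasteris, A.~Rumi, F.~Vitale and N.~Cesa-Bianchi. Sum-max submodular bandits. \emph{AISTATS}, 2024.
\bibitem[Simchowitz et~al.(2016)]{SJR} M.~Simchowitz, K.~Jamieson and B.~Recht. Best-of-K bandits. \emph{COLT}, 2016.
\bibitem[Vial et~al.(2022)]{Vial} D.~Vial, S.~Sanghavi, S.~Shakkottai and R.~Srikant. Minimax regret for cascading bandits. \emph{NeurIPS}, 2022.
\bibitem[Wang and Chen(2017)]{WC17} Q.~Wang and W.~Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{NeurIPS}, 2017.
\bibitem[Wang et~al.(2024)]{WCV} Y.~Wang, W.~Chen and M.~Vojnovi\'c. Combinatorial bandits for maximum value reward function under value-index feedback. \emph{ICLR}, 2024. arXiv:2305.16074.
\bibitem[Zhang et~al.(2026)]{ZWL} M.~Zhang, Y.~Wang and H.~Luo. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949, 2026.
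\end{thebibliography}

\appendix

\section{Standard inequalities and an auxiliary lemma}

We use the following facts; see \citet{BLM} and \citet[Chapters 14 and 15]{LS}.
\begin{itemize}
\item[\textbf{F1}] (Efron--Stein.) If $N\sim\mathrm{Bin}(m,g)$ and $N'\sim\mathrm{Bin}(m-1,g)$, then for every function $f$, $\operatorname{Var}f(N)\le mg(1-g)\,\E(f(N'+1)-f(N'))^2$.
\item[\textbf{F2}] (Hoeffding.) If $J$ independent events each have probability at most $1/4$, then at least half of them occur with probability at most $e^{-J/8}$.
\item[\textbf{F3}] (Chain rule and Pinsker.) Suppose that the Kullback--Leibler divergence of one round's feedback under instance $0$ from that under instance $1$ is at most $D$ for actions containing arm $i$, and zero for other actions. Let $T_i=\#\{t\le T:i\in S_t\}$. Then $\E_1T_i\le\E_0T_i+T\sqrt{D\,\E_0T_i/2}$. Also, $\mathrm{KL}(\mathrm{Ber}(g)\,\|\,\mathrm{Ber}(g'))\le(g-g')^2/(g'(1-g'))$.
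\end{itemize}

\begin{lemma}\label{lem:harm}
Let $N\sim\mathrm{Bin}(m,g)$ with $g\in(0,1]$, and let $\xi=H_m-H_N$. Then $|\E\xi+\log g|\le e^{-mg}/(mg)$ and $\operatorname{Var}\xi\le2/(mg)$.
\end{lemma}

\begin{proof}
Let $N'\sim\mathrm{Bin}(m-1,g)$. We have $\frac d{dg}\E H_N=m\,\E\frac1{N'+1}=\frac{1-(1-g)^m}g$, and $\xi=0$ when $g=1$. Hence
\[
0\le-\log g-\E\xi=\int_g^1\frac{(1-y)^m}y\,dy\le\frac{e^{-mg}}{mg}.
\]
By F1, $\operatorname{Var}\xi\le mg\,\E\frac1{(N'+1)^2}\le2mg\,\E\frac1{(N'+1)(N'+2)}\le\frac{2mg}{m(m+1)g^2}\le\frac2{mg}$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $\bar G_S=\prod_{i\in S}\bar F_i$. Where $G_S=0$ we also have $\bar G_S=0$. Elsewhere put $y_i=\bar\Lambda_i-\Lambda_i\ge0$. Then
\[
G_S-\bar G_S=G_S\bigl(1-e^{-\sum_{i\in S}y_i}\bigr)\le G_S\sum_{i\in S}\min\{1,y_i\},\qquad G_S\sum_{i\in S}\Lambda_i=\Lambda_Se^{-\Lambda_S}\le\frac1e.
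\]
Integrate both inequalities and use \eqref{eq:reward}. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix $i$ and $t$. We show that the claim for arm $i$ fails with probability at most $3/(nt)$. Below, $s$ and $s'$ range over the rounds before $t$.

\paragraph{Step 1: exponential representation.} For $u>0$ let $Q(u)=\min\{x\in[0,1]:F_i(x)\ge e^{-u}\}$. The function $Q$ is nonincreasing, and
\begin{equation}\label{eq:quantile}
Q(u)\le x\iff u\ge\Lambda_i(x).
\end{equation}
We may therefore take $X_{i,s}=Q(E_s)$, where the $E_s$ are standard exponential variables, independent of each other, of the other arms and of the policy's randomness.

If $i\notin S_s$, put $C_s=0$. Otherwise let $Z_s$ be the largest pair $(X_{j,s},j)$ with $j\in S_s\setminus\{i\}$, taken to lie below all pairs if $S_s=\{i\}$, and put
\[
C_s=\sup\{u>0:(Q(u),i)\succ Z_s\}\in[0,\infty],\qquad\sup\emptyset=0.
\]
Then $E_s$ is independent of $C_s$ and the earlier rounds, taken jointly. Each $C_{s'}$ is one of finitely many values, one per action, that are determined by the outcomes of the other arms. So almost surely the $E_s$ are distinct and none of them equals any $C_{s'}$. Consequently, whenever $i\in S_{s'}$,
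\begin{equation}\label{eq:cens}
C_{s'}\ge E_s\iff(X_{i,s},i)\succ Z_{s'}.
\end{equation}
In particular, $I_s=i$ if and only if $E_s<C_s$. For $u>0$ define the nonincreasing function
\[
Y(u)=\#\{s:\min(E_s,C_s)\ge u\}.
\]

Suppose that $I_s=i$, and let $i\in S_{s'}$. The observation in round $s'$ is the larger of $Z_{s'}$ and $(X_{i,s'},i)$. By \eqref{eq:cens} and the monotonicity of $Q$, round $s'$ is counted in $Y(E_s)$ if its observation is smaller than $(X_{i,s},i)$, and is not counted if its observation is larger. If the two are equal, it is counted exactly when $E_{s'}\ge E_s$. List equal observations in decreasing order of $E_s$, which does not affect \eqref{eq:NA}. Then the rank of round $s$ is $Y(E_s)$, and \eqref{eq:quantile} gives
\begin{equation}\label{eq:NAexp}
\hat\Lambda_{i,t}(x)=\sum_{s:\ E_s<C_s,\ E_s<\Lambda_i(x)}\frac1{Y(E_s)}.
\end{equation}

If $i\in S_s$ and $M_s\le x$, then $E_s\ge\Lambda_i(x)$ by \eqref{eq:quantile}. Also $C_s\ge\Lambda_i(x)$, because $Q(u)>x\ge M_s$ for every $u<\Lambda_i(x)$. Therefore
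\begin{equation}\label{eq:risk}
Y(u)\ge N_{i,t}(x)\qquad\text{for }0<u<\Lambda_i(x).
\end{equation}

\paragraph{Step 2: concentration on intervals.} For an interval $A\subset(0,\infty)$ let
\[
D(A)=\#\{s:E_s<C_s,\ E_s\in A\},\qquad V(A)=\int_AY(u)\,du.
\]
These are sums over $s$ of $D_s=\one\{E_s<C_s,\,E_s\in A\}$ and of the length $V_s$ of $A\cap(0,\min(E_s,C_s)]$.

Fix $A=(a,b]$ and $\theta\in\mathbb R$. We claim that $\exp(\theta D_s-(e^\theta-1)V_s)$ has mean one given $C_s$ and the earlier rounds. Put $z=\min(b,C_s)-a$. The variable equals one if $z\le0$ or $E_s\le a$. If $z>0$, its mean given $E_s>a$ is
\[
\int_0^ze^{-y}e^{\theta-(e^\theta-1)y}\,dy+e^{-z}e^{-(e^\theta-1)z}=1.
\]
This proves the claim, and so $\E\exp(\theta D(A)-(e^\theta-1)V(A))=1$. Let $h\ge1$ be an integer. Apply Markov's inequality with $\theta=\pm1/h$, and use $e^\theta-1-\theta\le\theta^2$. With probability at least $1-2(nt)^{-9}$,
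\begin{equation}\label{eq:grid}
|D(A)-V(A)|\le V(A)/h+9h\log(nt).
\end{equation}

Take a union bound over $h\le nt^2$ and over the at most $(nt^3)^2$ intervals $(a,b]\subseteq(0,nt^2]$ whose endpoints are multiples of $1/t$. The failure probability is at most $2/(nt)$. Also $\Pr[\max_sE_s>nt^2]\le te^{-nt^2}\le1/(nt)$. From now on assume that neither failure occurs.

Let $A\subseteq(0,nt^2]$ be an interval of any type. Since $Y\le t$, there are grid intervals $A^-\subseteq A\subseteq A^+$, with $A^-$ possibly empty, such that $|V(A^\pm)-V(A)|\le2$. As $D(A^-)\le D(A)\le D(A^+)$, inequality \eqref{eq:grid} yields $|D(A)-V(A)|\le V(A)/h+hL_t$ for all $h\le nt^2$. Because $V(A)\le nt^3$, we may take $h=\max\{1,\lceil\sqrt{V(A)/L_t}\,\rceil\}$. This gives
\begin{equation}\label{eq:interval}
|D(A)-V(A)|\le2\sqrt{V(A)L_t}+L_t\qquad\text{for all intervals }A\subseteq(0,nt^2].
\end{equation}

\paragraph{Step 3: mixing the intervals.} Fix $x$ with $N=N_{i,t}(x)\ge1$ and let $\lambda=\Lambda_i(x)$. Some $E_s$ is at least $\lambda$, so $\lambda\le nt^2$. For each integer $l\ge N$, the set $A_l=\{u\in(0,\lambda):Y(u)\le l\}$ is an interval with $V(A_l)\le l\lambda$. By \eqref{eq:risk},
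\[
\frac1{Y(u)}=\sum_{l\ge N}\frac{\one\{u\in A_l\}}{l(l+1)}\qquad\text{for }0<u<\lambda.
\]
Substituting this into \eqref{eq:NAexp} and into $\lambda=\int_0^\lambda Y(u)/Y(u)\,du$, we get
\[
\hat\Lambda_{i,t}(x)=\sum_{l\ge N}\frac{D(A_l)}{l(l+1)},\qquad\lambda=\sum_{l\ge N}\frac{V(A_l)}{l(l+1)}.
\]
Finally, \eqref{eq:interval} and the inequality $\frac1{\sqrt l\,(l+1)}\le\frac2{\sqrt l}-\frac2{\sqrt{l+1}}$ give
\[
|\hat\Lambda_{i,t}(x)-\lambda|\le\sum_{l\ge N}\frac{2\sqrt{l\lambda L_t}+L_t}{l(l+1)}\le4\sqrt{\frac{\lambda L_t}N}+\frac{L_t}N.
\]
This is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:vi}}\label{app:vi}

Let $\mathcal O_t$ be the event that the oracle succeeds in round $t$, and let $\mathcal N_t$ be the event of Lemma~\ref{lem:conc}. Since $\Pr[\mathcal O_t]\ge\beta$ and rewards are nonnegative, $R(T)\le\E\sum_t\one\{\mathcal O_t\}\Delta_{S_t}$. This settles the case $\mathcal B=\emptyset$. In general it gives
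\begin{equation}\label{eq:start}
R(T)\le3(1+\log T)+\E\sum_{t\le T}\one\{\mathcal O_t\cap\mathcal N_t\}\Delta_{S_t}.
\end{equation}

\paragraph{Optimism.} Work on $\mathcal N_t$. Fix $i$ and $x$ with $N=N_{i,t}(x)\ge1$, put $z=L_t/N$, and drop the arguments. Lemma~\ref{lem:conc} implies
\[
(\sqrt\Lambda-2\sqrt z)^2-5z\le\hat\Lambda\le(\sqrt\Lambda+2\sqrt z)^2.
\]
The left inequality gives $\sqrt\Lambda\le\sqrt{\hat\Lambda}+(2+\sqrt5)\sqrt z\le\sqrt{\bar\Lambda}$. The right one gives $\sqrt{\bar\Lambda}\le\sqrt\Lambda+7\sqrt z$. With $b=49L_T$, it follows that for all $i$ and $x\in[0,1)$,
\[
\bar\Lambda_{i,t}(x)\ge\Lambda_i(x),\qquad\text{and}\qquad\min\{1,\bar\Lambda_{i,t}(x)-\Lambda_i(x)\}\le e_i(x,N_{i,t}(x))\ \text{ if }\Lambda_i(x)<\infty.
\]
Here $e_i(x,0)=1$, and $e_i(x,N)=2\sqrt{b\Lambda_i(x)/N}+\min\{1,b/N\}$ for $N\ge1$.

On $\mathcal O_t\cap\mathcal N_t$, monotonicity gives $r_{S_t}(\bar{\bm F}_t)\ge\alpha\OPT(\bar{\bm F}_t)\ge\alpha\OPT$. By Lemma~\ref{lem:smooth},
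\begin{equation}\label{eq:gap}
\Delta_{S_t}\le\sum_{i\in S_t}\int_0^1G_{S_t}(x)\,e_i(x,N_{i,t}(x))\,dx.
\end{equation}

\paragraph{The contribution of one round.} Fix numbers $d_i\in(0,1]$ for $i\in\mathcal B$. Call round $t$ \emph{charged} if $\mathcal O_t\cap\mathcal N_t$ holds, $S_t$ is bad, and $\Delta_{S_t}\ge d_i$ for all $i\in S_t$. Define
\[
f_i(x,N)=\Bigl(e_i(x,N)-\frac{d_i\Lambda_i(x)}2-\frac{d_i}{4k}\Bigr)_+,
\]
with $f_i(x,N)=0$ if $\Lambda_i(x)=\infty$. In a charged round, the second part of Lemma~\ref{lem:smooth} gives
\[
\sum_{i\in S_t}\int_0^1G_{S_t}\Bigl(\frac{d_i\Lambda_i}2+\frac{d_i}{4k}\Bigr)dx\le\Bigl(\frac1{2e}+\frac14\Bigr)\Delta_{S_t}\le\frac{\Delta_{S_t}}2.
\]
Subtracting this from \eqref{eq:gap}, we obtain
\begin{equation}\label{eq:charged}
\Delta_{S_t}\le2\sum_{i\in\mathcal B}\int_0^1\one\{i\in S_t\}\,G_{S_t}(x)\,f_i(x,N_{i,t}(x))\,dx.
\end{equation}

\paragraph{Summing over rounds.} Fix $i\in\mathcal B$ and $x$. Given the past and $S_t$, the counter $N_{i,t}(x)$ increases by one with probability $\one\{i\in S_t\}G_{S_t}(x)$, and otherwise stays the same. Hence
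\[
\E\sum_{t\le T}\one\{i\in S_t\}G_{S_t}(x)f_i(x,N_{i,t}(x))\le\sum_{N\ge0}f_i(x,N).
\]
Write $\lambda=\Lambda_i(x)$, which we may assume finite. Comparing sums of nonincreasing functions with integrals,
\begin{align*}
\sum_{N\ge0}f_i(x,N)&\le1+\int_0^\infty\Bigl(2\sqrt{\frac{b\lambda}y}-\frac{d_i\lambda}2\Bigr)_+dy+\int_0^\infty\Bigl(\min\Bigl\{1,\frac by\Bigr\}-\frac{d_i}{4k}\Bigr)_+dy\\
&\le1+\frac{8b}{d_i}+b\log\frac{4k}{d_i}.
\end{align*}
The first integral equals $8b/d_i$ for every $\lambda>0$, and it vanishes for $\lambda=0$. Now use \eqref{eq:charged}, $b\le c\log T$ and $\log(1/d_i)\le1/d_i$ to get
\begin{equation}\label{eq:total}
\E\sum_{t\text{ charged}}\Delta_{S_t}\le c\sum_{i\in\mathcal B}\Bigl(\frac1{d_i}+\log k\Bigr)\log T.
\end{equation}

With $d_i=\Delta^i_{\min}$, every round that contributes to the sum in \eqref{eq:start} is charged, and the first bound follows. For the second bound let $d=\sqrt{n\log T/T}$. If $d>1$, use $R(T)\le T$. Otherwise take $d_i=d$ for all $i$. The uncharged rounds contribute at most $dT$ to the sum in \eqref{eq:start}, and \eqref{eq:total} covers the rest. \qed

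\subsection{Proof of Lemma~\ref{lem:screen}}

The procedure lasts $2mKJ$ rounds, which gives the bounds on its length. Each action has law $\pi$ by construction. We first analyze a single trial.

\paragraph{Step 1: the error at one threshold.} Fix $S$ and $x$, and drop the argument $x$. Let $\mu_j=mG_{B_j}$, and let $\Omega$ be the event that $w_j\le2\mu_j$ for every usable $j$. Given $B_j$ we have $\E2^{w_j}\le e^{\mu_j}$. With $y=\max\{\kappa,2\mu_j\}$, it follows that
\[
\Pr[w_j\ge y\mid B_j]\le2^{-y}e^{y/2}\le e^{-\kappa/6}.
\]
Thus $\Pr[\Omega^c]\le Ke^{-\kappa/6}=\eta$.

Condition on all $B_j$ and $w_j$, and suppose that $\Omega$ holds and $\sigma_S<\infty$. Every arm of a usable $B_j$ has finite $\Lambda_i$, and these arms cover $S$. So $\Lambda_S=\sum_ju_j\Lambda_{B_j}$, with the sum over usable $j$. The $\xi_j$ are conditionally independent, and $\mu_j\ge w_j/2\ge\kappa/2\ge2$ for usable $j$. By Lemma~\ref{lem:harm}, such a $\xi_j$ has variance at most $4/w_j$, and its bias $\epsilon_j=\E\xi_j-\Lambda_{B_j}$ satisfies
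\[
w_j\epsilon_j^2\le4e^{-\kappa}/w_j\le1/K.
\]
By the Cauchy--Schwarz inequality, $(\sum_ju_j\epsilon_j)^2\le\sigma_S^2$. Therefore the conditional mean of $(\tilde\Lambda_S-\Lambda_S)^2$ is at most $5\sigma_S^2$.

Put $s=\sigma_S^2/\eta>0$. Define $\zeta=(|\tilde\Lambda_S-\Lambda_S|-s)_+$ on $\Omega\cap\{\sigma_S<\infty\}$, $\zeta=1$ on $\Omega^c$, and $\zeta=0$ otherwise. Since $(|z|-s)_+\le z^2/(4s)$, we have $\E\zeta\le\eta+5\eta/4\le3\eta$. We claim that
\begin{equation}\label{eq:two}
\tilde G_S-G_S\le\zeta,\qquad G_S-\tilde G_S\le\zeta+2G_S\min\{1,\sigma_S^2/\eta\}.
\end{equation}
Both inequalities are immediate on $\Omega^c$ and when $\sigma_S=\infty$. In the remaining case, $\Lambda_S-\zeta\le\tilde\Lambda_S+s\le\Lambda_S+2s+\zeta$. The map $y\mapsto\min\{1,e^{-y}\}$ is nonincreasing and $1$-Lipschitz, so $G_Se^{-2s}-\zeta\le\tilde G_S\le G_S+\zeta$. This implies \eqref{eq:two}.

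\paragraph{Step 2: most actions have small $\sigma_S$.} Define the deterministic quantity
\[
\psi(S)=\E\int_0^1\one\{G_S(x)\ge\eta\}\,G_S(x)\min\{1,\sigma_S^2(x)/\eta\}\,dx.
\]
We bound its average under $\pi$ by a leave-one-out argument for leverage scores, as in \citet{Cohen}. Fix $x$. For the analysis, add an independent pair $(B_0,w_0)$ with the same law as $(B_1,w_1)$. Let $z_j=\one\{w_j\ge\kappa\}\sqrt{w_j}\,\one_{B_j}$ for $j=0,\dots,K$, and let $P$ be the orthogonal projection of $\mathbb R^{K+1}$ onto the row space of the matrix with columns $z_0,\dots,z_K$. The trace of $P$ is at most $n$ and the columns are exchangeable, so $\E P_{00}\le n/(K+1)$.

The entry $P_{00}$ is the least value of $\|y\|^2$ subject to $\sum_jy_jz_j=z_0$. If $w_0\ge\kappa$ and $\sigma_{B_0}<\infty$, minimizing first over $y_1,\dots,y_K$ gives
\[
P_{00}=\min_{y_0}\bigl\{y_0^2+(1-y_0)^2w_0\sigma^2_{B_0}\bigr\}=\frac{w_0\sigma^2_{B_0}}{1+w_0\sigma^2_{B_0}}.
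\]
If $w_0\ge\kappa$ and $\sigma_{B_0}=\infty$, then $P_{00}=1$. In both cases $\min\{1,w_0\sigma^2_{B_0}\}\le2P_{00}$.

Condition on everything except $w_0$, and suppose that $g=G_{B_0}\ge\eta$. Then $mg\ge2\kappa\ge8$, so by Chebyshev's inequality $w_0\ge mg/2$ with probability at least $1/2$. On this event $w_0\ge\kappa$ and $w_0\ge g/\eta$, and hence
\[
g\min\{1,\sigma^2_{B_0}/\eta\}\le\min\{1,w_0\sigma^2_{B_0}\}\le2P_{00}.
\]
Taking expectations and integrating over $x$, we get $\E_{S\sim\pi}\psi(S)\le4n/(K+1)\le\eta\phi/2$. So the deterministic set $\mathcal E=\{S:\psi(S)>\eta\}$ has $\pi(\mathcal E)\le\phi/2$.

\paragraph{Step 3: taking medians.} Integrating \eqref{eq:two} gives $\E(r_S-\tilde r_S)_+\le3\eta$ for all $S$. For $S\notin\mathcal E$ it also gives $\E(\tilde r_S-r_S)_+\le3\eta+2\eta+2\psi(S)\le7\eta$. By Markov's inequality,
\[
\Pr[\tilde r_S<r_S-12\eta]\le\tfrac14\quad(S\in\F),\qquad\Pr[\tilde r_S>r_S+28\eta]\le\tfrac14\quad(S\notin\mathcal E).
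\]
By F2, for the median of $J$ trials each of these probabilities is at most $e^{-J/8}\le\phi\delta/2$. The first bound proves (i). Since $40\eta=a$, the second shows that $\pi\{S\notin\mathcal E:U(S)>r_S+a\}$ has mean at most $\phi\delta/2$. This mass therefore exceeds $\phi/2$ with probability at most $\delta$. Together with $\pi(\mathcal E)\le\phi/2$, this proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:fb}}\label{app:fb}

Fix an optimal action $S^*$, and for the analysis let the algorithm continue beyond round $T$. A call to Screen \emph{succeeds} if $U(S^*)\ge\OPT$ and the event in Lemma~\ref{lem:screen}(ii) holds. An epoch succeeds if all its calls do. An epoch is \emph{clean} if it starts by round $T$ and all earlier epochs succeeded. This property is determined when the epoch starts. With probability at least $1-2/T$ the first $T$ calls all succeed, and then each of the first $T$ rounds lies in a clean epoch.

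\paragraph{Successful epochs.} Consider a successful epoch of level $j$, with $\pi$ uniform on its family. Its output satisfies
\begin{equation}\label{eq:epoch}
U(S^*)\ge\OPT+2^{-j},\qquad\pi\{S:U(S)-r_S>y\}\le\frac{16\cdot4^{-j}}{y^2}\quad\text{for all }y\in(0,1].
\end{equation}
The first part holds by definition. The second is trivial if $y\le2\cdot2^{-j}$. Otherwise choose $l\in\{1,\dots,j\}$ with $2^{-l}\le y/2<2^{1-l}$. Then $U(S)-r_S>y$ implies $U_l(S)-r_S>2^{-l}$, and the latter holds on a set of mass at most $4^{l-j}\le16\cdot4^{-j}/y^2$.

An epoch of level $j$ lasts at least $4^j$ rounds. So an epoch completed by round $T$ has $4^j\le T$, and an epoch started by round $T$ has $4^j\le4T$. By Lemma~\ref{lem:screen}, a clean epoch of level $j$ lasts at most $cn4^j\log^3T$ rounds.

\paragraph{The number of clean epochs.} Consider a phase that ends by round $T$, with all epochs up to its end successful. Suppose that $v_-\le\OPT\le v_+$ at its start. We show that this still holds at its end, and that $W\ge T^{-1/2}$.
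\begin{itemize}
\item Suppose the phase ends with $\C'=\emptyset$. Then $S^*$ was discarded in one of its epochs, of level $j$ say. By \eqref{eq:epoch}, $\OPT+2^{-j}<v$. So the update of $v_+$ is valid, and $W/2\ge v-\OPT>2^{-j}\ge T^{-1/2}$.
\item Otherwise it ends with $|\C'|>|\C|/2$ and $W\ge24\cdot2^{-j}\ge T^{-1/2}$. By \eqref{eq:epoch}, at most a fraction $4/9$ of $\C$ has $U(S)-r_S>W/4$. So some $S\in\C'$ has $r_S\ge v-W/4$, and the update of $v_-$ is valid.
\end{itemize}
Each phase multiplies $W$ by at most $3/4$, so the clean epochs lie in at most $c\log T$ phases. Within a phase the level is reset at most $\log_2|\F|$ times, and there are at most $c\log T$ clean epochs between resets. Hence there are at most $c\log(2|\F|)\log^2T$ clean epochs.

\paragraph{The regret of a clean epoch.} Consider a clean epoch of level $j$ on $\C$, and let $\pi$ be uniform on $\C$. We claim that
\begin{equation}\label{eq:tail}
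\pi\{S:\Delta_S\ge y\}\le48^2\cdot4^{-j}/y^2\qquad\text{for all }y\in(0,1].
\end{equation}
This is trivial if $y\le48\cdot2^{-j}$. Otherwise $j\ge1$, so the preceding epoch belonged to the same phase, had level $j-1$, and took the last branch of the algorithm. Thus it kept more than half of its family, and $W<48\cdot2^{-j}$. Let $U$ be its output. Every $S\in\C$ has $U(S)\ge v\ge\OPT-W/2$, so $\Delta_S\ge y$ implies $U(S)-r_S>y/2$. By \eqref{eq:epoch} for that epoch,
\[
\pi\{S:\Delta_S\ge y\}\le2\cdot\frac{16\cdot4^{1-j}}{(y/2)^2}=\frac{512\cdot4^{-j}}{y^2},
\]
which proves \eqref{eq:tail}. For $\theta\in(0,1]$ it follows that
\[
\E_{S\sim\pi}\bigl[\Delta_S\one\{\Delta_S\ge\theta\}\bigr]=\theta\,\pi\{\Delta_S\ge\theta\}+\int_\theta^1\pi\{\Delta_S\ge y\}\,dy\le\frac{c\,4^{-j}}\theta.
\]
Given the history at the start of the epoch, its length is fixed and each of its actions has law $\pi$. So actions with gap at least $\theta$ contribute at most $cn\log^3T/\theta$ to its conditional expected regret.

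\paragraph{Summing over epochs.} Let $\Gamma=n\log(2|\F|)\log^5T$. Rounds outside clean epochs contribute at most $2$ in expectation. Therefore, for every $\theta\in(0,1]$,
\[
\E\sum_{t\le T}\Delta_{S_t}\one\{\Delta_{S_t}\ge\theta\}\le\frac{c\,\Gamma}\theta.
\]
If there is no bad action the regret is zero. Otherwise $\theta=\Delta_{\min}$ gives the first bound. For every $\theta$ we also have $R(T)\le\theta T+c\Gamma/\theta$. Take $\theta=\sqrt{\Gamma/T}$ if $\Gamma\le T$, and use $R(T)\le T$ otherwise. This gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

Value-index feedback is a function of semi-bandit feedback, so it suffices to treat semi-bandit and full-bandit feedback. Let $\varepsilon=\frac19\sqrt{\gamma n/T}\le1$. For $\omega\in\{0,1\}^n$, viewed also as a subset of $[n]$, let arm $i$ be Bernoulli with $\Pr[X_{i,t}=0]=e^{-(1+\varepsilon\omega_i)/k}$. Then $r_S=1-e^{-1-\varepsilon|S\cap\omega|/k}$, and so
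\begin{equation}\label{eq:lbgap}
\Delta_S\ge\frac\varepsilon{e^2k}\bigl(\min\{k,|\omega|\}-|S\cap\omega|\bigr).
\end{equation}

Changing $\omega_i$ from $0$ to $1$ affects only rounds with $i\in S_t$. In such a round it changes one Bernoulli parameter from $g$ to $g'=ge^{-\varepsilon/k}$, where $g-g'\le g\varepsilon/k$. Under semi-bandit feedback $g=e^{-1/k}$, $g'\ge g^2$ and $1-g'\ge1/(2k)$. Under full-bandit feedback $g,g'\in[e^{-2},e^{-1}]$, so $g'\ge g^2$ and $1-g'\ge1/2$. In both cases F3 bounds the divergence per round by $2\varepsilon^2/(k\gamma)$.

Draw the $\omega_i$ independently with mean $q=k/n\le1/5$. For $\nu\in\{0,1\}$ let $p_i^\nu=\E[T_i/T\mid\omega_i=\nu]$. Since $\sum_iT_i=kT$, we have $\sum_ip_i^0\le k/(1-q)\le5k/4$. Apply F3 for each value of the other coordinates of $\omega$, and then Jensen's inequality, to get $p_i^1\le p_i^0+\varepsilon\sqrt{Tp_i^0/(k\gamma)}$. By the Cauchy--Schwarz inequality,
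\[
\frac1T\,\E\sum_{t\le T}|S_t\cap\omega|=q\sum_ip_i^1\le\frac k4+k\varepsilon\sqrt{\frac{5T}{4\gamma n}}\le\frac{3k}8.
\]
On the other hand, $|\omega|$ has mean $k$ and variance at most $k$, so
\[
\E\min\{k,|\omega|\}=k-\tfrac12\E\bigl||\omega|-k\bigr|\ge k-\tfrac12\sqrt k\ge\frac k2.
\]
By \eqref{eq:lbgap}, the regret averaged over $\omega$ is at least $\varepsilon T/(8e^2)\ge\sqrt{\gamma nT}/600$. Some $\omega$ therefore has at least this regret. \qed

\end{document}
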